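# A Double Smoothing Bandwidth Selector for Local Polynomial Fitting with Separated Breaks of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A double smoothing bandwidth selector is studied for local polynomial fitting of odd degree $p=r-1$ in a regular fixed design. The regression function is only piecewise smooth, with $r+2$ derivatives on each piece and an $r$th derivative bounded away from zero in $L^2$. Its breaks are separated, but their number, positions and orders are unknown, and the jumps may be arbitrarily small. For a smooth kernel, a continuous design density and i.i.d. errors with four moments, the relative error of the selector is uniformly of order $n^{-r/(4r^2-1)}(\log n)^{r/(2r-1)}$. The exponent is $2/15$ for local linear fitting. For $p\ge3$ the error criterion is assumed to have a well separated minimum. Under normal errors no selector has a better exponent, however smooth the pieces are, and the logarithmic factor is sharp among selectors with a polynomially small exceptional probability. If there is no break, the design density is Lipschitz and the pilot degree is high enough, the same selector attains the optimal exponent for smooth functions.

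*Key Words:* Local polynomial fitting, Bandwidth selection, Double smoothing, Jumps and kinks, Minimax rate.

## 1 Introduction and motivation

A data-driven bandwidth $\hat h$ is commonly judged by its relative distance from $h_0$, the minimizer of the mean averaged squared error (MASE). For cross-validation and related criteria this distance is of order $h_0^{1/2}$, which is $n^{-1/10}$ for a second order kernel (Härdle et al. 1988). Double smoothing (DS) does better on smooth curves by computing the bias from a pilot estimate; see Müller (1985), Härdle et al. (1992) and Heiler and Feng (1998). For smooth densities, the limits of such improvements were found by Hall and Marron (1991) and Fan and Marron (1992).

Heiler and Feng (1997) interpreted DS as a bootstrap and proposed a selector for local polynomial fitting of odd degree $p$. Their theorem 1 concerns a fixed regression function with at least $2p+4$ continuous derivatives on the whole interval. A single jump or kink is outside its scope.

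Less is known for curves with breaks. For densities, van Es (1992) showed that cross-validation has relative error of order $n^{-1/8}$ with kinks and $n^{-1/4}$ with jumps, which is again $h_0^{1/2}$. Wu and Chu (1993) obtained the limit law of the cross-validated bandwidth for discontinuous regression functions. Plug-in rules for non-smooth densities were examined by van Es and Hoogstrate (1997), and Savchuk and Hart (2016) studied a one-sided cross-validation that remains consistent for non-smooth regression functions. These results treat a fixed curve. They do not cover breaks so small that they compete with the smooth part of the bias, and such breaks turn out to be the hardest.

This paper determines the best uniform exponent when the breaks are separated and no lower bound is placed on their size. Under the assumptions of section 2, a DS selector with a spline pilot improves $h_0^{1/2}$ to $h_0^{r/(2r-1)}$, where $r=p+1$. This holds up to a logarithm and a term depending on the error moments, and for $p\ge3$ it requires a well separated minimum of the MASE. The resulting worst case exponent $r/(4r^2-1)$ cannot be improved under normal errors. To our knowledge both the upper and the lower bound are new.

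The source of the exponent is easily seen for $p=1$. A curve with a kink of size $\Delta$ is hard to distinguish from one that follows the left branch for a further distance $d$ and then jumps to the right branch, provided $n\Delta^2d^3\approx1$. The optimal bandwidths of the two curves differ by a relative amount $(d/h_0)^2\approx h_0^{2/3}$.

Several ingredients are borrowed. The pilot is defined by multiscale bounds on residual sums, as in Davies and Kovac (2001) and Frick et al. (2014). The distance $d$ is the known localization accuracy for a change point in a derivative (Raimondo 1998, Yu et al. 2020). The lower bounds use a reduction to testing, as in Hall and Marron (1991).

Section 2 gives the model and section 3 the selector. Its rates are stated in section 4 and the lower bounds in section 5. Section 6 concludes, and all proofs are in the appendix.

## 2 Local polynomial fitting with breaks

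Let $Y_i=m(x_i)+\epsilon_i$, $i=1,\dots,n$, where $x_i=F^{-1}\{(i-0.5)/n\}$ and $F$ has density $f$ on $[0,1]$. Fix an odd $p$ and put $r=p+1$. With $U(t)=(1,t,\dots,t^p)'$ and $t_i=(x_i-x)/h$, the local polynomial weights are
$$w_i(x)=(nh)^{-1}\mathbf e_1'\mathbf S^{-1}U(t_i)K(t_i),\qquad \mathbf S=(nh)^{-1}\sum_iU(t_i)U(t_i)'K(t_i).$$
The equivalent kernel is $K_p(t)=\mathbf e_1'(\int UU'K)^{-1}U(t)K(t)$; see Ruppert and Wand (1994). For a function $u$ write $b(x;u)=\sum_iw_i(x)u(x_i)-u(x)$. The MASE is
$$M(h)=\sigma^2v(h)+B(h;m),\qquad v(h)=\frac1n\sum_{i,j}w_j(x_i)^2,\qquad B(h;u)=\frac1n\sum_ib(x_i;u)^2. \tag{1}$$
As in Heiler and Feng (1997), it contains no weight function. Let $h_0$ be any minimizer of $M$ on $H_n=[n^{-3/4},1/\log n]$. We write $\lambda=\log n$ and $h_n=n^{-1/(2r+1)}$.

Let $q$ be the largest integer below $\beta$. The class $\mathcal F(\beta,L)$ consists of the right continuous functions $m$ on $[0,1]$ with the following properties.

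- There are points $0=\tau_0<\tau_1<\dots<\tau_{J+1}=1$, with $J\ge0$, at distances of at least $1/L$ from each other.
- Between consecutive points, $m,\dots,m^{(q)}$ are bounded by $L$, and $m^{(q)}$ is Hölder continuous with exponent $\beta-q$ and constant $L$.
- The piecewise derivative satisfies $\int(m^{(r)})^2\ge1/L$.

The points $\tau_1,\dots,\tau_J$ are called breaks. The jumps $\Delta_{kj}=m^{(j)}(\tau_k+)-m^{(j)}(\tau_k-)$ are not bounded from below. The assumptions are:

**A1.** $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere. It is continuously differentiable on $\mathbb R$, and $K'$ is the integral of a function of bounded variation.

**A2.** $f$ is continuous and positive on $[0,1]$.

**A3.** $m\in\mathcal F(\beta,L)$ with $\beta\ge r+2$.

**A4.** The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $E|\epsilon_1|^\alpha<\infty$ for some $\alpha\ge4$.

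A2 is the design condition of Heiler and Feng (1997), and A3 asks for much less smoothness than they do. A1 is stronger than their condition on $K$. It admits the bisquare kernel of their simulations, but not the Epanechnikov kernel. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $m\in\mathcal F(\beta,L)$, and $n$ is large.

A rate for $\hat h/h_0-1$ presupposes that $h_0$ is well determined. We say that the minimum is *well separated* if, for a constant $c_0>0$,
$$M(h)/M(h_0)-1\ge c_0\min\{1,\log^2(h/h_0)\},\qquad h\in H_n. \tag{2}$$
The contribution of the jumps to $M(h_0)$ is measured by
$$\pi_{kj}=n\Delta_{kj}^2h_0^{2j+2},\qquad \pi_j=\max_k\pi_{kj},\qquad \chi=\sum_k\ \sum_{0\le i<j\le p,\ j-i\text{ even}}(\pi_{ki}\pi_{kj})^{1/2},$$
with $\pi_j=0$ if $J=0$.

**Lemma 1:** *Under A1–A3, $cn^{-1/2}\le h_0\le Ch_n$ and $\pi_j\le C$ for $j\le p$. There are $\chi_0,c_0>0$ such that (2) holds whenever $\chi\le\chi_0$. In particular, (2) holds on the whole class if $p=1$. For every $p$ it holds when $J=0$, and for each fixed $m$ from some $n$ on.*

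## 3 Bootstrapping the MASE with a spline pilot

Choose a pilot degree $\ell\ge2p+1$ and a number $\zeta$ with $2/\alpha<\zeta<2/3$. The value $\zeta=3/5$ is always allowed. Put $g_0=n^{-1/(2r+5)}$.

A *spline of mesh $g$* is built as follows. Some design points, called *cuts*, divide $[0,1]$ into segments of length at least $g$. A segment of length $\Lambda$ is divided into $\lfloor\Lambda/g\rfloor$ equal cells, closed on the left. The spline is a polynomial of degree at most $\ell$ on each cell and has $p$ continuous derivatives on each segment. Nothing is required at the cuts.

Let $n_I$ be the number of design points in an interval $I$. A spline $u$ is *accepted* if
$$\Big|\sum_{x_i\in I}\{Y_i-u(x_i)\}\Big|\le4\hat\sigma\{\max(n_I,n^\zeta)\lambda\}^{1/2} \tag{3}$$
for every interval $I$ contained in one cell. The procedure is:

1. Compute $\hat\sigma^2=\{2(n-1)\}^{-1}\sum_i(Y_{i+1}-Y_i)^2$ (Rice 1984).
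2. If there is an accepted spline without cuts for some mesh $g\in\{g_0,2g_0,4g_0,\dots\}$, $g\le1$, let $\tilde m$ be one with the largest such mesh.
3. Otherwise let $\tilde m$ be an accepted spline of mesh $g_0$ with at most $\log n$ cuts, or $\tilde m=0$ if there is none.
4. Let $\hat h$ minimize $\hat M(h)=\hat\sigma^2v(h)+B(h;\tilde m)$ on $H_n$.

Step 4 is the usual DS criterion, so only the pilot is new. The procedure uses neither $\beta$, $L$ nor $J$. On a given segment (3) is a system of linear inequalities, and different segments do not interact. The pilot can therefore be found with $O(n^2)$ linear programs and a shortest path search. Ties may be broken by any measurable rule.

## 4 Asymptotic properties of the selector

Define
$$\psi_n(m)=\sum_{j=1}^p\pi_j^{\,j/(2j+1)}(h_0\lambda)^{(j+1)/(2j+1)}+h_0(\lambda/g_0)^{1/2}+(n^{\zeta-1}\lambda)^{1/2}.$$

**Theorem 1:** *Under A1–A4, uniformly in $m\in\mathcal F(\beta,L)$ and with probability at least $1-Cn^{-c}$,*
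$$M(\hat h)/M(h_0)-1\le C\psi_n(m).$$
*If (2) holds, which is automatic for $p=1$, then on the same event*
$$|\hat h/h_0-1|\le C\psi_n(m),\qquad M(\hat h)/M(h_0)-1\le C\psi_n(m)^2,$$
*where $C$ may depend on $c_0$. Moreover,*
$$\psi_n(m)\le C(h_0\lambda)^{r/(2r-1)}+(n^{\zeta-1}\lambda)^{1/2}\le Cn^{-r/(4r^2-1)}(\log n)^{r/(2r-1)}. \tag{4}$$

Table 1 shows what the theorem gives for local linear fitting. In the last row the benchmark is beaten if $\zeta<1/2$, which requires more than four moments.

**Table 1** Exponents of $1/n$ in the relative error for $p=1$, logarithms ignored

| Regression function | Order of $h_0$ | Benchmark $h_0^{1/2}$ | Theorem 1 |
|---|---|---|---|
| worst case in $\mathcal F(\beta,L)$ | $n^{-1/5}$ | $1/10$ | $2/15$ |
| fixed, with a kink and no jump | $n^{-1/4}$ | $1/8$ | $1/6$ |
| fixed, with a jump | $n^{-1/2}$ | $1/4$ | $\min\{4/9,(1-\zeta)/2\}$ |

When there is no break, step 2 gives a faster rate.

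**Theorem 2:** *Assume A1–A4, $J=0$ and $\beta\le\ell+1$. Uniformly in such $m$, with probability at least $1-Cn^{-c}$,*
$$|\hat h/h_0-1|\le C(\lambda/n)^{(\beta-r)/(2\beta+1)}.$$
*If $f$ is Lipschitz, the exponent improves to $(\beta-p)/(2\beta+1)$.*

## 5 Lower bounds

In this section the errors are $N(0,\sigma^2)$, A1 and A2 hold, and $\check h$ is an arbitrary selector, which may use $\sigma$. The number $t=t_n$ is bounded away from zero and satisfies $t\le\log n$. Write $\phi_j(x)=x^j1(x\ge0)/j!$.

**Theorem 3:** *Let $h_n^{1/2}\le\Delta\le1$, $h_*=(n\Delta^2)^{-1/(2r)}$ and $m_1(x)=x^r+\Delta\phi_p(x-1/2)$.*

*(a) There is a piecewise polynomial $m_2$ with one break such that, for every $\check h$,*
$$\max_{i=1,2}P_{m_i}\big\{|\check h/h_0-1|\ge c\,(th_*)^{r/(2r-1)}\big\}\ge e^{-t}/4. \tag{5}$$
*Both functions lie in $\mathcal F(\beta,L)$ for all $\beta\ge r+2$ and $L\ge L_0(r)$, satisfy (2), and have $h_0\asymp h_*$.*

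*(b) If $m_2$ may have two breaks at a distance of order $h_*$, then (5) holds with $(th_*)^{1/2}$ in place of $(th_*)^{r/(2r-1)}$.*

Take $\Delta=h_n^{1/2}$, so that $h_*=h_n$. The choice $t=1$ shows that $r/(4r^2-1)$ is the minimax exponent. Taking for $t$ a small multiple of $\log n$ shows that no selector with exceptional probability $O(n^{-c})$ improves on the order in (4), including its logarithm.

Varying $\Delta$ shows that the order $(h_0\lambda)^{r/(2r-1)}$ is sharp in the same sense for every size of $h_0$ between $n^{-1/(2r)}$ and $h_n$. By part (b), the separation of the breaks cannot be dropped if the order $h_0^{1/2}$ is to be beaten.

The next result concerns smooth functions. Its cause is the boundary, whose effect on the functionals used in bandwidth selection was studied for densities by Cheng (1997).

**Theorem 4:** *Let $f$ be Lipschitz, and let $m_1$ be a fixed function satisfying A3 with $J=0$ and $m_1^{(r)}(0)\ne0$. Every $\beta$-Hölder ball around $m_1$ contains a function $m_2=m_{2,n}$ for which (5) holds with $(t/n)^{(\beta-p)/(2\beta+1)}$ in place of $(th_*)^{r/(2r-1)}$.*

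*If $\beta$ is an integer and $\rho>(\beta-p)/(2\beta+1)$, then for every $\check h$ the set of $m\in C^\beta[0,1]$ with $\check h/h_0-1=O_P(n^{-\rho})$ is meagre.*

Thus the second exponent in theorem 2 is optimal. In the four cases listed after theorem 1 of Heiler and Feng (1997), the optimal exponents are:

1. $5/13$ for $p=1$, $\beta=6$, where $4/9$ is stated;
2. $7/17$ for $p=1$, $\beta=8$, where $6/13$ is stated;
3. $1/3$ for $p=3$, $\beta=10$, where $4/13$ is stated;
4. $9/25$ for $p=3$, $\beta=12$, where $8/17$ is stated.

In case 3, theorem 2 improves the stated rate for Lipschitz $f$. In the other cases no selector attains the stated rate for all $m\in C^\beta[0,1]$ with the unweighted criterion (1). This does not concern criteria from which the boundary is removed by a weight function or by periodicity.

## 6 Conclusions

With a suitable pilot, double smoothing does not need a globally smooth regression function. Under A1–A4 and (2) it attains the minimax exponent $r/(4r^2-1)$ over curves with separated breaks, however small the jumps. On smooth curves with a Lipschitz design density it keeps the optimal exponent, up to the smoothness $\ell+1$.

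Some questions remain. At a fixed confidence level, a logarithmic factor separates theorems 1 and 3. For $p\ge3$ without (2), only the excess MASE is bounded. No limit distribution is given, and the finite sample behaviour of the selector has not been examined.

## Appendix: Proofs

Put $D=h\,\partial/\partial h$, with second derivatives taken from the right. Unless stated otherwise, $a\in\{0,1,2\}$ and $h\in H_n$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to the uniform distribution on the design points. We abbreviate $b(\cdot\,;u)$ to $b(u)$.

### A.1 Expansion of the MASE and proof of lemma 1

Let $\delta=h+(nh)^{-1}+\sup_{|x-y|\le3h}|f(x)-f(y)|$, which tends to zero uniformly on $H_n$. An interval $I\subset[0,1]$ contains $n\int_If+O(1)$ design points. Summation by parts gives, for $u$ of bounded variation vanishing outside $[-3,3]$,
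$$\frac1{nh}\sum_iu\Big(\frac{x_i-y}h\Big)=f(y)\int_{-y/h}^{(1-y)/h}u+O(\delta). \tag{6}$$

Hence $\mathbf S$ is uniformly positive definite and $D^a\mathbf S$ is bounded. For $x\in[h,1-h]$ we have $\mathbf S=f(x)\int UU'K+O(\delta)$ and $D\mathbf S,D^2\mathbf S=O(\delta)$. It follows that
$$|D^aw_i(x)|\le\frac C{nh}1(|x_i-x|\le h),\qquad D^aw_i(x)=D^a\frac{K_p(t_i)}{nhf(x)}+O\Big(\frac\delta{nh}\Big), \tag{7}$$
the second relation for $x\in[h,1-h]$. The row and column sums of the matrix $(|D^aw_j(x_i)|)$ are bounded, so $\|D^ab(u)\|\le C\|u\|$ in all three norms.

Put $G_j(x,y)=b\{x;\phi_j(\cdot-y)\}$ and $\gamma_j=K_p*\phi_j-\phi_j$ for $0\le j\le p$. Polynomials of degree $p$ are reproduced. Therefore $\gamma_j$ vanishes outside $[-1,1]$, and (6) and (7) give
$$|D^aG_j(x,y)|\le Ch^j1(|x-y|\le h),\qquad D^aG_j(x,y)=D^a\Big\{h^j\gamma_j\Big(\frac{x-y}h\Big)\Big\}+O(\delta h^j), \tag{8}$$
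the second relation again for $x\in[h,1-h]$. If $u$ is piecewise $C^r$ and $u^{(j)}$ has jumps $\Delta_{kj}(u)$ at points $y_k$, Taylor's formula yields
$$b(x;u)=\int_0^1G_p(x,y)u^{(r)}(y)\,dy+\sum_k\sum_{j=0}^p\Delta_{kj}(u)G_j(x,y_k). \tag{9}$$
With $s_k(h)=\sum_{j\le p}|\Delta_{kj}|h^j$, this implies
$$|D^ab(x;m)|\le C\Big\{h^r+\sum_ks_k(h)1(|x-\tau_k|\le h)\Big\}. \tag{10}$$

Let $\kappa=\int\gamma_p$ and $c_{ij}=\int\gamma_i\gamma_j$. We need three facts about these constants.

- $\kappa\ne0$. Indeed $r!\kappa=\int t^rK_p(t)\,dt=-\Pi(0)$, where $\Pi$ is the monic orthogonal polynomial of degree $r$ for the weight $K$. It is even and has simple zeros, so $\Pi(0)\ne0$.
- $(c_{ij})_{i,j\le p}$ is positive definite. In a nontrivial combination of the $\gamma_j$, the lowest index present produces a jump of the corresponding derivative at zero.
- $c_{ij}=0$ if $i+j$ is odd, because $\gamma_j(-t)=(-1)^{j+1}\gamma_j(t)$ for $t\ne0$.

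Define
$$N(h)=\frac1{nh}+h^{2r}+h\sum_ks_k(h)^2,$$
$$M^\circ(h)=\frac{\sigma^2\int K_p^2}{nh}+\kappa^2h^{2r}\int(m^{(r)})^2f+\sum_kf(\tau_k)\sum_{i,j=0}^pc_{ij}\Delta_{ki}\Delta_{kj}h^{i+j+1}.$$
Then, uniformly in $h$ and $m$,
$$D^aM=D^aM^\circ+o(N),\qquad M\asymp M^\circ\asymp N,\qquad |D^aM|\le CN. \tag{11}$$

To see this, note that only a fraction $O(h)$ of the design points lies within $3h$ of an endpoint or a break. The variance term then follows from (6) and (7). At all other points, $D^a$ of the integral in (9) equals $r^a\kappa h^rm^{(r)}(x)+O(\delta h^r)$, and it is $O(h^r)$ everywhere. This gives the second term of $M^\circ$.

Next, (6) and (8) show that
$$D^a\langle G_i(\cdot,\tau_k),G_j(\cdot,\tau_k)\rangle=\{(i+j+1)^ac_{ij}f(\tau_k)+O(\delta)\}h^{i+j+1},$$
which gives the third term. Terms belonging to different breaks have disjoint supports. The products of the integral with the jump terms contribute $O\{h^{r+1}\sum_ks_k(h)\}=O(h^{1/2}N)$. The last two relations in (11) follow from A3 and the first two facts above.

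The function $\{N(h)-1/(nh)\}/h$ is increasing. Let $h_1$ solve $N(h_1)=2/(nh_1)$. Then $cn^{-1/2}\le h_1\le h_n$ and $N(h)\ge\max(h/h_1,h_1/h)/(nh_1)$. By (11), $h_0\asymp h_1$, and so
$$N(h)\ge\frac c{nh_0}\max\Big(\frac h{h_0},\frac{h_0}h\Big)\quad\text{on }H_n,\qquad N(h)\asymp\frac1{nh_0}\quad\text{for }h\asymp h_0. \tag{12}$$
This proves the bounds on $h_0$ and $\pi_j$.

Choose $C_1$ so that $M\ge2M(h_0)$ outside $[h_0/C_1,C_1h_0]$. Inside this interval, the first two terms of $D^2M^\circ$ and the diagonal terms of the third add up to at least $cN$. The off-diagonal terms are $O(\chi N)$. For small $\chi$ we thus have $D^2M\ge cM(h_0)$ there, and $DM(h_0)=0$ gives (2).

If $p=1$ or $J=0$, then $\chi=0$. For a fixed $m$ with a nonzero jump of order at most $p$, let $\nu$ be the lowest such order. Then $nh_0^{2\nu+2}=O(1)$, whence $\chi=O(h_0^2)$. If there is no such jump, $\chi=0$. ◇

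### A.2 The pilot estimate

Since $\mathcal F(\beta,L)\subset\mathcal F(r+2,L)$ and $\ell\ge r+1$, we may assume $\beta\le\ell+1$ in theorem 1 as well.

Let $P_k(x)=\sum_{j\le q}\Delta_{kj}(x-\tau_k)^j/j!$. For points $\tilde\tau_k$ close to $\tau_k$ put
$$e_k=P_k\{1(\cdot\ge\tilde\tau_k)-1(\cdot\ge\tau_k)\},\qquad m^\circ=m+\sum_{k=1}^Je_k. \tag{13}$$
The function $m-P_k1(\cdot\ge\tau_k)$ has $q$ continuous derivatives at $\tau_k$. Hence $m^\circ$ has breaks only at the $\tilde\tau_k$, and its pieces satisfy the Hölder bounds with a constant $C$.

Let $\Omega$ be the event that $|\hat\sigma^2-\sigma^2|\le(\lambda/n)^{\beta/(2\beta+1)}$ and
$$\Big|\sum_{x_i\in I}\epsilon_i\Big|\le3\sigma\{\max(n_I,n^\zeta)\lambda\}^{1/2}\quad\text{for all intervals }I.$$
Let $g_n$ be the largest of the meshes $2^jg_0$ below $c_1(\lambda/n)^{1/(2\beta+1)}$, where $c_1$ is a small constant. It exists for large $n$ because $\beta\ge r+2$.

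**Lemma 2:** *$P(\Omega)\ge1-Cn^{-c}$. On $\Omega$, for $g=g_0$ and for $g=g_n$, there is an accepted spline of mesh $g$ with $J$ cuts.*

*Proof.* Since $\sum_i\{m(x_{i+1})-m(x_i)\}^2\le C$, the bias and the variance of $\hat\sigma^2$ are $O(1/n)$. By Chebyshev's inequality the first condition fails with probability $O(n^{-1/(2\beta+1)})$.

Choose $\zeta'\in(2/\alpha,\zeta)$ and truncate the errors at $n^{\zeta'/2}$. This changes none of them, except with probability $O(n^{1-\alpha\zeta'/2})$, and it shifts the mean of any sum by $O(n^{\zeta'/2})$. By Bernstein's inequality, a given sum of truncated errors exceeds its bound with probability at most $2\exp[-\{4.5+o(1)\}\lambda]$. There are at most $n^2$ sums, which proves the first claim.

Now let $\tilde\tau_k$ be the first design point not below $\tau_k$, and use these points as cuts. Then $m^\circ=m$ at all design points. On each cell take the Taylor polynomial of $m^\circ$ of degree $q$. Add the Hermite polynomial of degree $2p+1$ that makes the derivatives of orders $0,\dots,p$ agree with those of $m^\circ$ at both ends of the cell.

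The result is a spline $u$ of mesh $g$ with $|u-m^\circ|\le Cg^\beta$. An interval within a cell has $n_I\le Cng$, so $Cn_Ig^\beta\le\frac12\sigma(n_I\lambda)^{1/2}$ if $c_1$ is small. Since $4\hat\sigma\ge3.5\sigma$ on $\Omega$, (3) holds. ◇

From now on we work on $\Omega$. By lemma 2, $\tilde m$ is accepted and its cells have length at least $g_0$. If $J=0$, it has no cuts and its cells have length at least $g_n$. Let $g=g_0$, or $g=g_n$ in the proof of theorem 2, and put
$$e=\tilde m-m,\qquad \eta=\{\lambda/(ng)\}^{1/2},\qquad z_0=n^{\zeta-1}.$$
Then $g^\beta\le C\eta$ and $z_0\le g$. For every interval $I$ in a cell of $\tilde m$,
$$\Big|n^{-1}\sum_{x_i\in I}e(x_i)\Big|\le C\{\lambda\max(|I|,z_0)/n\}^{1/2}. \tag{14}$$

Call the endpoints of the cells *knots*. If a knot lies at a distance less than $g/4$ from $\tau_k$, it is unique and we take it as $\tilde\tau_k$. Otherwise put $\tilde\tau_k=\tau_k$. With (13) and $e_0=\tilde m-m^\circ$ we have $e=e_0+\sum_ke_k$.

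Let $Z_k$ be the half-open interval between $\tau_k$ and $\tilde\tau_k$ that carries $e_k$. It lies in one cell. Write $z_k$ for its length, and put $\bar z_k=\max(z_k,z_0)$ and $S_k(z)=\sum_{j\le q}|\Delta_{kj}|z^j$.

**Lemma 3:** *(i) The piecewise derivatives satisfy $|e_0^{(j)}|\le C\eta g^{-j}$ for $j\le r$.*

*(ii) $\|e_k\|_1\le C(\lambda\bar z_k/n)^{1/2}$. If $nz_k\ge C$, then also $z_kS_k(z_k)\le C(\lambda\bar z_k/n)^{1/2}$.*

*Proof.* (i) The knots and the $\tilde\tau_k$ divide $[0,1]$ into intervals of length at least $g/4$. One that contains a nonempty $Z_k$ has length at least $g$, and $Z_k$ lies at its end. So every point belongs to an interval $I$ of length at most $g$, inside one of these intervals, which has a subinterval $I'$ of length $g/4$ meeting no $Z_k$.

Let $T$ be a Taylor polynomial of $m^\circ$ of degree $q$ on $I$. Then $|(m^\circ-T)^{(j)}|\le Cg^{\beta-j}$ on $I$ for $j\le r$. Divide $I'$ into $2\ell+1$ equal parts. By (14), the average of the polynomial $\tilde m-T$ over the design points of each part is $O(\eta)$. Hence it takes a value $O(\eta)$ somewhere in each part.

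Alternate parts provide $\ell+1$ such points at distances at least $cg$. Lagrange interpolation gives $|(\tilde m-T)^{(j)}|\le C\eta g^{-j}$ on $I$, and (i) follows.

(ii) Divide $Z_k$ into at most $q+1$ intervals on which $P_k$ has constant sign, and apply (14) to each. By (i), the contribution of $e_0$ is at most $C\bar z_k\eta\le C(\lambda\bar z_k/n)^{1/2}$. This proves the first bound.

By equivalence of norms on polynomials, $\sup_{Z_k}|P_k|\asymp S_k(z_k)$. By Markov's inequality for polynomials, $|P_k|$ exceeds half of this supremum on a subinterval of length $cz_k$. If $nz_k\ge C$, this gives $\|e_k\|_1\ge cz_kS_k(z_k)$. ◇

### A.3 Proof of theorem 1

Here $g=g_0$ and $a\le1$. We use
$$B(h;\tilde m)-B(h;m)=2\langle b(m),b(e)\rangle+\|b(e)\|_2^2. \tag{15}$$

*The bias of $e_0$.* The derivatives of $e_0$ of orders up to $p$ can jump only at the cuts and at the $\tilde\tau_k$. These are at most $C\lambda$ points, at distances of at least $g/4$. Let $\mathcal N$ be their $h$-neighbourhood. For $h\le g$, lemma 3(i), (8) and (9) give
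$$|D^ab(e_0)|\le C\eta\{(h/g)^r+1_{\mathcal N}\},\qquad\|1_{\mathcal N}\|_1\le C\lambda h. \tag{16}$$
For $h>g$ this follows from $\|e_0\|_\infty\le C\eta$.

*The bias of $e_k$.* Let $E_k$ be the product of $\max_a\|D^ab(e_k)\|_1$ and the supremum of $\max_a\{|D^ab(e_k)|+|D^ab(m)|\}$ over the $h$-neighbourhood of $Z_k$. Then $\langle b(m),b(e_k)\rangle$, its derivative and $\|D^ab(e_k)\|_2^2$ are all $O(E_k)$. Put $\theta=\{\lambda\max(h,z_0)/n\}^{1/2}$.

If $z_k\le h$, then $\|e_k\|_\infty\le S_k(h)\le s_k(h)+Ch^r$. By (10) and lemma 3(ii),
$$E_k\le C\{s_k(h)+h^r\}(\lambda\bar z_k/n)^{1/2}. \tag{17}$$

If $z_k>h$, we have $|P_k^{(j)}|\le CS_k(z_k)z_k^{-j}$ on $Z_k$. By (9), $|D^ab(e_k)|$ is at most $CS_k(z_k)$ within distance $h$ of the ends of $Z_k$. It is at most $CS_k(z_k)(h/z_k)^r$ on the rest of $Z_k$, and zero elsewhere. Hence $\|D^ab(e_k)\|_1\le ChS_k(z_k)$. Also $s_k(h)\le S_k(z_k)$. Since $\max(z,z_0)^{1/2}/z$ decreases in $z$, lemma 3(ii) gives $hS_k(z_k)\le C\theta$. Thus
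$$E_k\le C(\theta^2/h+\theta h^r). \tag{18}$$

*The order of $\hat h$.* By (12), $\theta^2/(hN)\le C\lambda\max(h_0,z_0)\to0$. As $s_k(h)+h^r\le C(N/h)^{1/2}$, both (17) and (18) are $o(N)$. By (16),
$$\|b(e_0)\|_2^2\le C\eta^2\{(h/g)^{2r}+\lambda h\}.$$
This is also $o(N)$, because $\eta^2g^{-2r}\to0$ and $\eta^2\lambda h/N\le C\lambda^2h_0^2/g\to0$.

Now $|B(h;\tilde m)^{1/2}-B(h;m)^{1/2}|\le\|b(e)\|_2$, so $\hat M/M\to1$ uniformly on $H_n$. By (11) and (12), $\hat h\asymp h_0$.

*The derivative for $h\asymp h_0$.* In this range $nh^{2r+1}\le C$ and $n^{1/2}hs_k(h)\le C\sum_{j\le p}\pi_{kj}^{1/2}\le C$. Put $\omega=h(\lambda/g)^{1/2}$, which tends to zero. Note that $h^{r-1/2}\le Cg^r$, since $(r-\frac12)(2r+5)\ge r(2r+1)$. From (10) and (16),
$$nh\,|D\langle b(m),b(e_0)\rangle|\le Cnh\eta\Big\{h^{2r}g^{-r}+\lambda h^{r+1}+h\sum_ks_k(h)\Big\}\le C\omega\{h^{r-1/2}g^{-r}+\lambda h^{1/2}+1\}\le C\omega,$$
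$$nh\,\|D^ab(e_0)\|_2^2\le C\omega^2\{h^{2r-1}g^{-2r}+\lambda\}\le C\omega.$$

For $e_k$ there are three cases.

1. If $z_k>h$, then (18) gives $nhE_k\le C\lambda\max(h,z_0)$.
2. If $z_k\le h$ and $z_k<z_0$, then (17) gives $nhE_k\le C(\lambda z_0)^{1/2}$.
3. If $z_0\le z_k\le h$, then (17) gives $nhE_k\le C\sum_{j\le p}(\pi_{kj}\lambda z_k)^{1/2}+C\lambda^{1/2}h$.

In case 3, lemma 3(ii) implies $n\Delta_{kj}^2z_k^{2j+1}\le C\lambda$, that is, $\pi_{kj}(z_k/h_0)^{2j+1}\le C\lambda h_0$. Therefore
$$(\pi_{kj}\lambda z_k)^{1/2}\le C\pi_j^{\,j/(2j+1)}(\lambda h_0)^{(j+1)/(2j+1)},$$
where the right side is read as $C\lambda h_0$ for $j=0$. Since $\lambda h_0\le C\omega$, we obtain $nhE_k\le C\psi_n(m)$ in all three cases.

Finally, $|Dv|\le C/(nh)$ and $|\hat\sigma^2-\sigma^2|\le C\eta\le C\omega$, because $h_0\ge cn^{-1/2}$. With (15) this shows
$$|D(\hat M-M)|\le C\psi_n(m)M(h_0)\qquad\text{for }h\asymp h_0.$$

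*Conclusion.* Since $\hat M(\hat h)\le\hat M(h_0)$, integration between $h_0$ and $\hat h$ gives
$$M(\hat h)-M(h_0)\le C\psi_n(m)M(h_0)\,|\log(\hat h/h_0)|. \tag{19}$$
The logarithm is bounded, which proves the first assertion. Under (2), the left side is at least $cM(h_0)\log^2(\hat h/h_0)$. Hence $|\log(\hat h/h_0)|\le C\psi_n(m)$, and (19) gives the squared bound.

For (4), use $\pi_j\le C$, $h_0\le Ch_n$ and $(j+1)/(2j+1)\ge r/(2r-1)$. The second term of $\psi_n$ is covered by $h_n^{(2r-2)/(2r-1)}\le g_0$. The third is $o(n^{-1/6})$, while $r/(4r^2-1)\le2/15$. ◇

### A.4 Proof of theorem 2

Now $g=g_n$, $\eta\asymp g^\beta$ and $h_0\asymp h_n$. As in A.3, $\hat h\asymp h_0$. The function $e=e_0$ has $p$ continuous derivatives, and $|e^{(j)}|\le Cg^{\beta-j}$ for $j\le r$. For $h\asymp h_n$, (9), (10) and (15) give
$$|D\{B(h;\tilde m)-B(h;m)\}|\le Ch^{2r}g^{\beta-r}.$$

If $f$ is Lipschitz, then $\delta=O(h)$. Put $\Phi(y)=D\langle b(m),G_p(\cdot,y)\rangle$, so that $D\langle b(m),b(e)\rangle=\int\Phi e^{(r)}$. By (6) and (8),
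$$\Phi(y)=2r\kappa^2h^{2r}f(y)m^{(r)}(y)+O(h^{2r+1})\qquad\text{for }y\in[3h,1-3h],$$
and $\Phi=O(h^{2r})$ elsewhere. By (8) and the Cauchy–Schwarz inequality, $\|D^ab(e)\|_2^2\le Ch^{2r}\int(e^{(r)})^2$. Since $fm^{(r)}$ is Lipschitz, one integration by parts yields
$$\frac{D\{B(h;m+e)-B(h;m)\}}{4r\kappa^2h^{2r}}=\big[fm^{(r)}e^{(p)}\big]_0^1+O\Big\{\int|e^{(p)}|+h\sup|e^{(r)}|+\int(e^{(r)})^2\Big\}. \tag{20}$$
The right side is $O(g^{\beta-p})$, as $h\le g$ and $\beta\ge r+2$.

The error of $\hat\sigma^2$ is $O(g^\beta)$, and (2) holds by lemma 1. The argument following (19) now gives both rates. ◇

### A.5 Proof of theorem 3

We use the following standard bound (Tsybakov 2009, theorem 2.2). If two distributions have Kullback–Leibler divergence at most $t$, every test between them has an error probability of at least $e^{-t}/4$ under one of them. Here the divergence is $n\|m_2-m_1\|_2^2/(2\sigma^2)$.

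Let $h'$ and $h''$ be minimizers of the MASE for $m_1$ and $m_2$. If $|\log(h''/h')|\ge\varrho$ with $\varrho\le1$, the events $|\check h/h'-1|<c\varrho$ and $|\check h/h''-1|<c\varrho$ are disjoint for a small $c$. So it suffices to bound the divergence from above and $|\log(h''/h')|$ from below.

Put $\tau=1/2$ and note that $\Delta h_*^r=n^{-1/2}$. We claim that there is an $\varepsilon_1>0$ with the following property. If $e=m_2-m_1$ is nonpositive, vanishes outside $[\tau,\tau+\varepsilon_1h_*]$ and satisfies $\sup|e|=o(\Delta h_*^p)$, then
$$h'\asymp h''\asymp h_*,\qquad |\log(h''/h')|\ge cn^{1/2}\|e\|_1. \tag{21}$$

For $m_1$ we have $N(h)\asymp1/(nh)+h^{2r}+\Delta^2h^{2r-1}$. Since $h_*\le h_n\le\Delta^2$, it follows that $h'\asymp h_*$. Also $\|b(e)\|_2^2\le C\|e\|_2^2=o\{1/(nh_*)\}$. The two criteria are therefore uniformly equivalent on $H_n$, and $h''\asymp h_*$.

Let $h\asymp h_*$. Interchanging the sums gives
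$$\langle b(m_1),b(e)\rangle=n^{-1}\sum_ie(x_i)\Psi_i,\qquad\Psi_i=\sum_lw_i(x_l)b(x_l;m_1)-b(x_i;m_1).$$
Put $\Xi=K_p*\gamma_p-\gamma_p$, a Lipschitz function, and $u_i=(x_i-\tau)/h$. We have $h^r=o(\Delta h^p)$. For $x_i$ in the support of $e$, (6)–(9) then give
$$D\Psi_i=\Delta h^p\{p\,\Xi(u_i)-u_i\Xi'(u_i)+o(1)\}=\Delta h^p\{p\,\Xi(0)+O(\varepsilon_1)+o(1)\}.$$

To evaluate $\Xi(0)$, note that $\gamma_j'=\gamma_{j-1}$ and that the measure $d\gamma_0$ is $K_p(u)\,du$ minus a unit mass at zero. With $l=(p-1)/2$, integrating by parts $l+1$ times shows
$$\Xi(0)=\int\gamma_p\,d\gamma_0=(-1)^{l+1}c_{ll}\ne0.$$
For small $\varepsilon_1$, all these $D\Psi_i$ thus have the same sign and are at least $c\Delta h_*^p$ in absolute value.

The quadratic term in (15) has derivative $O(\|e\|_2^2)=o(\Delta h_*^p\|e\|_1)$. Hence
$$|D\{B(h;m_2)-B(h;m_1)\}|\ge c\Delta h_*^p\|e\|_1.$$
Let $M_1$ be the MASE of $m_1$. At $h=h''$ the left side equals $|DM_1(h'')|$. Since $DM_1(h')=0$, (11) bounds this by $C(nh_*)^{-1}|\log(h''/h')|$. This proves (21).

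(a) Take $e=-\Delta\phi_p(\cdot-\tau)1_{[\tau,\tau+d)}$, where $(d/h_*)^{2r-1}=c_2th_*$ and $c_2$ is small. Then $d/h_*\to0$ and $nd\to\infty$, so the claim applies. The divergence is at most $Cn\Delta^2d^{2r-1}=Cc_2t\le t$, while
$$n^{1/2}\|e\|_1\asymp n^{1/2}\Delta d^r=(d/h_*)^r\asymp(th_*)^{r/(2r-1)}.$$
The function $m_2$ has its only break at $\tau+d$, with jumps $\Delta d^{p-j}/(p-j)!$ for $j\le p$. Thus $\chi=O\{(d/h_*)^2\}$ for $m_2$ and $\chi=0$ for $m_1$, and lemma 1 gives (2).

(b) Take $e=-c_2\{t/(nh_*)\}^{1/2}1_{[\tau,\tau+\varepsilon_1h_*)}$. The claim applies because $th_*\to0$. The divergence is at most $t$ for small $c_2$, and $n^{1/2}\|e\|_1\asymp(th_*)^{1/2}$. ◇

### A.6 Proof of theorem 4

Let $\varphi\in C^\infty[0,\infty)$ vanish on $[1,\infty)$ and satisfy $\varphi^{(p)}(0)=1$. Put $g=(t/n)^{1/(2\beta+1)}$, $e(x)=\varepsilon g^\beta\varphi(x/g)$ and $m_2=m_1+e$. The $\beta$-Hölder norm of $e$ is $O(\varepsilon)$, and so is its $C^\beta$ norm for integer $\beta$. The divergence is at most $C\varepsilon^2t\le t$ for small $\varepsilon$.

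Both minimizers are of order $h_n=o(g)$. The right side of (20) equals
$$-f(0)m_1^{(r)}(0)\,\varepsilon g^{\beta-p}+o(g^{\beta-p}).$$
As in the last step of the proof of (21), $|\log(h''/h')|\ge c\varepsilon g^{\beta-p}$. This proves the first assertion.

For the second, choose $\rho'$ strictly between $(\beta-p)/(2\beta+1)$ and $\rho$. Let $F_k$ be the set of $m\in C^\beta[0,1]$ such that, for every $n\ge k$, some minimizer $h_0$ satisfies $P_m(|\check h/h_0-1|\le n^{-\rho'})\ge0.9$. The set in the theorem is contained in $\bigcup_kF_k$.

Each $F_k$ is closed. Indeed, for fixed $n$ the set $H_n$ is compact, limits of minimizers are minimizers, and $P_m$ is continuous in total variation. The defining inequality therefore passes to the limit by Fatou's lemma.

Every open ball contains an $m_1$ with $m_1^{(r)}(0)\ne0$ and, for small $\varepsilon$, all the corresponding $m_{2,n}$. Apply the first assertion with $t=1/2$, noting that $e^{-1/2}/4>0.1$. For large $n$, one of $m_1$ and $m_{2,n}$ is not in $F_k$. Hence $F_k$ is nowhere dense. ◇
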